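# Optimal Spectral Design with Prior Information and Unknown Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kleywegt, Milz, Singh and Xie showed that, given a prior information matrix and a sample size $k$, one choice of $k$ vectors in the unit ball is optimal for all symmetric, convex, non-increasing spectral criteria. That design depends on $k$. We extend their theorem to an experiment that may stop at any of $m$ sample sizes. For every prior we construct one sequence whose first $k$ vectors, at each of these sizes and under every such criterion, are at least as good as the best design with $\lfloor\rho_m k\rfloor$ vectors, where $\rho_m=1-(1-1/m)^m$. The case $m=1$ recovers their result and its runtime. For all sample sizes at once the factor is $1-1/e$. Alternatively, the loss can be held to $\lfloor d/2\rfloor$ vectors in dimension $d$. All these constants are best possible. We also determine the best efficiency that can be guaranteed under unequal norm bounds. The proofs rest on a Schur–Horn theorem for nested partial sums.

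**Key words.** spectral design, nested design, Schur–Horn theorem, water filling, frame completion.

**AMS subject classifications.** Primary: 62K05. Secondary: 15A18, 15A42, 42C15, 90C25.

## 1 Introduction

Consider a linear regression model with $d$ unknown coefficients. An observation at the design vector $x\in\mathbb R^d$ adds $xx^\top$ to the information matrix. Starting from a positive semidefinite prior information matrix $A$, the information after $n$ observations is

$$S_n=A+\sum_{h=1}^n x^h(x^h)^\top .$$

Unless stated otherwise, the design vectors lie in the Euclidean unit ball $B(0,1)$. We write $\lambda(S)$ for the eigenvalues of $S$ in non-decreasing order, and $t=\lambda(A)$.

A *criterion* is a symmetric, convex, non-increasing function $f:\mathbb R^d\to\mathbb R\cup\{\infty\}$. It assigns the cost $F(S)=f(\lambda(S))$ to an information matrix. The A-, D- and E-criteria are $\sum_j1/\lambda_j$, $-\sum_j\log\lambda_j$ and $\max_j 1/\lambda_j$; see [12]. Let

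$$\operatorname{OPT}_f(k)=\min\{F(S_k): x^1,\dots,x^k\in B(0,1)\}.$$

Kleywegt, Milz, Singh and Xie [8, Theorem 1.2, part 1] compute, in runtime $O(d^3+kd)$, a design that attains $\operatorname{OPT}_f(k)$ for every criterion. Hence the experimenter need not know $f$ in advance. The experimenter must still know $k$, and this paper determines the exact price of dropping that requirement.

### 1.1 Nested Spectral Design Problem

We are given *checkpoints* $1\le k_1<\dots<k_m=K$, the sample sizes at which the experiment may stop or be analyzed. We seek one sequence $x^1,\dots,x^K\in B(0,1)$ such that

$$F(S_{k_i})\le \operatorname{OPT}_f(\ell_i)\qquad\text{for } i=1,\dots,m\text{ and every criterion } f, \tag{Nested-Design}$$

with integers $\ell_i\le k_i$ as large as possible. The problem of [8] is the case $m=1$, $\ell_1=k_1$.

A natural approach is to choose an optimal design for $k_1$ and to treat it as prior information for the next batch. This can waste almost half of the observations.

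**Example 1.1.** Let $d\ge2$, $A=0$, $k_1=d$ and $k_2=2d-1$. With $\ell\ge d$ vectors, the largest possible value of $\lambda_1$ is $\ell/d$. An E-optimal design for $k_1$ has $S_d=I$. The next $d-1$ vectors are orthogonal to some common direction, so $\lambda_1(S_{2d-1})=1$ however they are chosen. Thus $2d-1$ observations are worth only $d$. In particular, no sequence is optimal at both checkpoints.

### 1.2 Motivation from Derivative-Free Optimization

In the application of [8], the design vectors are sampling directions for a gradient estimate, and $A$ records the function values that are reused. When evaluations are expensive, sampling may end early because a time limit is reached or a trial step is accepted. The gradient is then estimated from a prefix of the planned design. Problem (Nested-Design) asks for a guarantee on every prefix that may be used.

### 1.3 Our Contributions

Let $\rho_m=1-(1-1/m)^m$. Then $\rho_1=1$, $\rho_2=3/4$, and $\rho_m$ decreases to $1-1/e$. As in [8], runtimes count real arithmetic operations, and an eigendecomposition costs $O(d^3)$. We write $a_+=\max\{a,0\}$.

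**Theorem 1.1.** *For every prior $A$ and all checkpoints $k_1<\dots<k_m=K$, the following statements hold.*

1. *Algorithm 1 solves (Nested-Design) with $\ell_i=\lfloor\rho_mk_i\rfloor$ in runtime $O(md^3+md\log K+Kd)$.*
2. *In the same runtime, it solves (Nested-Design) with $\ell_i=(k_i-\lfloor d/2\rfloor)_+$.*
3. *It generates an infinite sequence with $F(S_k)\le\operatorname{OPT}_f(\lfloor(1-1/e)k\rfloor)$ for all $k$ and all criteria. It also generates one with $F(S_k)\le\operatorname{OPT}_f((k-\lfloor d/2\rfloor)_+)$ for all $k$ and all criteria.*

*These guarantees are best possible, even for the E-criterion alone. For no $m$ can $\rho_m$ be increased, and neither can $1-1/e$. For no $d$ can $\lfloor d/2\rfloor$ be replaced by a smaller integer once $m\ge d$.*

For $m=1$, part 1 is the result of [8] quoted above, with the same runtime $O(d^3+kd)$.

Our second result allows unequal norm bounds $\|x^n\|^2\le w_n$. Let $\operatorname{OPT}^w_f(k)$ be the optimal value under the bounds $w_1,\dots,w_k$. Observations are no longer interchangeable, so we compare designs of the same size and scale the information matrix. Define

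$$H_{m,d}=\max\Big\{\sum_{i=1}^m\Big(1-\frac{q_{i-1}}{q_i}\Big):\ 0=q_0<q_1\le\dots\le q_m\le d,\ q_i\in\mathbb Z\Big\}.$$

Then $H_{1,d}=1$ and $H_{m,d}\le m$, while $H_{m,d}=1+\frac12+\dots+\frac1d$ for $m\ge d$.

**Theorem 1.2.** *For every prior, all norm bounds and any $m$ checkpoints, there is a feasible sequence with*

$$F(H_{m,d}\,S_{k_i})\le\operatorname{OPT}^w_f(k_i)\qquad\text{for } i=1,\dots,m\text{ and every criterion } f .$$

*It can be obtained from a linear program with $Kd$ variables. For every $m$ and $d$, the factor $H_{m,d}$ is best possible, even for $A=0$ and the E-criterion.*

Both theorems follow from an exact description of the spectra that one sequence can reach. Call $v\in\mathbb R^d$ *sorted* if $0\le v_1\le\dots\le v_d$. For such a vector, put $v_j=0$ for $j\le0$ and $v_j=\infty$ for $j>d$. Inequalities between vectors are coordinatewise, and $[n]=\{1,\dots,n\}$.

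Given sorted *targets* $v^1,\dots,v^m$ and a set $T\subseteq[K]$, define

$$p_i(T)=|[k_i]\setminus T|,\qquad L_j(T)=\max\Big\{t_j,\ \max_i v^i_{j-p_i(T)}\Big\},\qquad D(T)=\sum_{j=1}^d\big(L_j(T)-t_j\big).$$

**Theorem 1.3 (Nested Schur–Horn theorem).** *There are $x^1,\dots,x^K\in\mathbb R^d$ with $\|x^n\|^2\le w_n$ for all $n$ and $\lambda(S_{k_i})\ge v^i$ for all $i$ if and only if*

$$D(T)\le w(T):=\sum_{n\in T}w_n\qquad\text{for all }T\subseteq[K]. \tag{1.1}$$

### 1.4 Related Literature

For a single sample size, the strongest earlier results known to us come from frame theory. Massey, Ruiz and Stojanoff [11] showed that, for any prior and any prescribed norms, one attainable spectrum is majorized by all the others. Fickus, Marks and Poteet [5] gave another construction of this spectrum and characterized all attainable spectra. The case $m=1$ of Theorem 1.2 is their optimality result, which we use. For $m=1$ and a target of full trace, Theorem 1.3 is the generalized Schur–Horn theorem [5, Theorem 1]. These papers, like [8], impose requirements on the final matrix only.

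The spectra of successive partial sums are the *eigensteps* of Cahill et al. [2], who showed how to recover vectors from them. Our task is to decide when suitable eigensteps exist and to choose them.

Liu, Chong and Scharf [9] study the greedy sequence for the D-criterion on the ball. They give sufficient conditions for its optimality and examples where it is not optimal. The greedy sequence suffers the loss in Example 1.1. Asadollahi and Ostrovskii [1] study an online design problem of a different kind, in which information is not pooled across rounds.

Our constants have counterparts in preemptive scheduling. The number $1/\rho_m$ is the optimal competitive ratio for makespan on $m$ machines [3], where the extremal instances are also geometric. Here $m$ counts checkpoints. Harmonic numbers are lower bounds for online machine covering [7], and the instance in Proposition 2.7 is a matrix analogue of that bound. The proof of Theorem 1.3 uses the greedy argument of Edmonds [4].

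## 2 Lower Bounds for Nested Spectral Design

We first show that $D(T)$ is a lower bound on the total squared norm of the vectors indexed by $T$. We then compute the worst case of this bound over all priors. Section 3 shows that there is no other obstruction.

### 2.1 The Lower Bound

**Lemma 2.1 (Weyl; see [6, §4.3]).** *If $S$ and $M$ are positive semidefinite and $\operatorname{rank}M\le p$, then $\lambda_j(S)\le\lambda_j(S+M)\le\lambda_{j+p}(S)$ for all $j\in[d]$.*

**Proposition 2.2.** *Condition (1.1) is necessary in Theorem 1.3.*

*Proof.* Put $S_T=A+\sum_{n\in T}x^n(x^n)^\top$. The matrix $S_{k_i}-S_{T\cap[k_i]}$ is positive semidefinite of rank at most $p_i(T)$, so

$$\lambda_{j-p_i(T)}(S_{k_i})\le\lambda_j(S_{T\cap[k_i]})\le\lambda_j(S_T). \tag{2.1}$$

Since also $\lambda(S_T)\ge t$, we have $\lambda(S_T)\ge L(T)$. Therefore $D(T)\le\operatorname{Tr}(S_T-A)\le w(T)$. ∎

To evaluate $D$, we count the eigenvalues that must cross each level $\tau\ge0$. Let

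$$N(\tau)=|\{j\in[d]:t_j\le\tau\}|,\qquad V_i(\tau)=|\{j\in[d]:v^i_j\le\tau\}|,\qquad r_i=N-V_i .$$

We abbreviate $L([n])$ and $D([n])$ to $L(n)$ and $D(n)$, and we set $k_0=0$.

**Lemma 2.3.** *We have*

$$D(T)=\int_0^\infty\delta_\tau(T)\,d\tau,\qquad\text{where}\quad\delta_\tau(T)=\max_i\big(r_i(\tau)-p_i(T)\big)_+ . \tag{2.2}$$

*If $D(k_a)\le k_a$ for $a=0,\dots,m$, then $D(T)\le|T|$ for all $T\subseteq[K]$.*

*Proof.* The inequality $L_j(T)\le\tau$ holds exactly when $j\le N(\tau)$ and $j\le V_i(\tau)+p_i(T)$ for all $i$. Thus $\delta_\tau(T)$ counts the indices with $t_j\le\tau<L_j(T)$, and integration gives (2.2).

For $n=|T|$ we have $p_i(T)\ge(k_i-n)_+=p_i([n])$, so $D(T)\le D(n)$. Each $(k_i-n)_+$ is affine in $n$ on the interval $[k_{a-1},k_a]$. By (2.2), $D(n)-n$ is convex on that interval, so it is largest at an endpoint. ∎

### 2.2 The Worst Case of the Lower Bound: Unit Norms

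For $\ell\ge1$, define the water level $c(\ell)$ by

$$\ell=\sum_{j=1}^{\ell}\big(c(\ell)-t_j\big)_+=\int_0^{c(\ell)}\min\{N(\tau),\ell\}\,d\tau . \tag{2.3}$$

Put

$$\lambda^*_j(\ell)=\min\{\max\{t_j,c(\ell)\},\,t_{j+\ell}\},\qquad \lambda^*(0)=t.$$

This is the water-filling spectrum of [8]. By [8, Theorem 1.2 and Proposition 2.6],

$$\operatorname{OPT}_f(\ell)=f(\lambda^*(\ell))\quad\text{for every criterion } f. \tag{2.4}$$

Hence any sequence that reaches the targets $v^i=\lambda^*(\ell_i)$ solves (Nested-Design).

The terms of the sum in (2.3) are non-increasing and have average $1$. Thus $(c(\ell)-t_{\ell+1})_+\le1$, which gives $c(\ell)\le c(\ell+1)$.

In this subsection we assume

$$1\le\ell_1\le\dots\le\ell_m,\qquad 0\le k_1-\ell_1\le\dots\le k_m-\ell_m . \tag{2.5}$$

Let $d_i=\min\{\ell_i,d\}$, and define

$$\Gamma_a=\ell_a+\sum_{i>a}(\ell_i-\ell_{i-1})\Big(1-\frac{k_i-k_a}{d_i}\Big)_+,\qquad a=1,\dots,m .$$

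The next proposition identifies a least favorable prior.

**Proposition 2.4.** *Assume (2.5), and let $v^i=\lambda^*(\ell_i)$.*

1. *For every prior, $D(0)=0$ and $D(k_a)\le\Gamma_a$ for all $a\in[m]$.*
2. *There is a prior for which (Nested-Design), even restricted to the E-criterion, is solvable only if $\Gamma_a\le k_a$ for all $a\in[m]$.*

*Proof.* Write $c_i=c(\ell_i)$. We have $t_j\le\tau<v^i_j$ exactly when $\tau<c_i$ and $N(\tau)-\ell_i<j\le N(\tau)$. Hence $r_i(\tau)=\min\{N(\tau),\ell_i\}$ for $\tau<c_i$, and $r_i(\tau)=0$ otherwise. Since $\ell_i\le k_i$, formula (2.2) gives $D(0)=0$.

Fix $a$. By (2.5), the quantity $\min\{N(\tau),\ell_i\}-(k_i-k_a)_+$ is non-decreasing in $i$ for $i\le a$ and non-increasing for $i\ge a$. The maximum in (2.2) is therefore attained at the first $i\ge a$ with $\tau<c_i$, and it is zero if there is none. Using (2.3) on $[0,c_a)$, we obtain

$$D(k_a)=\ell_a+\sum_{i>a}\int_{c_{i-1}}^{c_i}\big(\min\{N(\tau),\ell_i\}-(k_i-k_a)\big)_+\,d\tau . \tag{2.6}$$

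For $0\le\nu\le d_i$ and $p\ge0$, we have $(\nu-p)_+\le\nu\,(1-p/d_i)_+$. Moreover, by (2.3),

$$\int_{c_{i-1}}^{c_i}\min\{N,\ell_i\}\,d\tau=\ell_i-\int_0^{c_{i-1}}\min\{N,\ell_i\}\,d\tau\le\ell_i-\ell_{i-1}.$$

Inserting these two bounds into (2.6) proves part 1.

For part 2, put $\gamma_0=\ell_0=d_0=0$ and $\gamma_i=\gamma_{i-1}+(\ell_i-\ell_{i-1})/d_i$. Choose the prior with

$$t_j=\gamma_{i-1}\ \text{ for } d_{i-1}<j\le d_i,\qquad t_j=\gamma_m\ \text{ for } d_m<j\le d .$$

Then $N=d_i$ on $[\gamma_{i-1},\gamma_i)$. Hence (2.3) gives $c_i=\gamma_i$, and (2.6) gives $D(k_a)=\Gamma_a$.

Since $t_{1+\ell_i}\ge\gamma_i$, the targets are $v^i_j=\max\{t_j,\gamma_i\}$. The guarantee for the E-criterion reads $\lambda_1(S_{k_i})\ge\gamma_i$. Together with $\lambda(S_{k_i})\ge t$, it implies $\lambda(S_{k_i})\ge v^i$. Proposition 2.2 now yields $\Gamma_a\le k_a$. ∎

It remains to compare $\Gamma_a$ with $k_a$. Both choices of $\ell_i$ below satisfy (2.5) when $\ell_1\ge1$, which we assume.

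**Lemma 2.5.**

1. *Let $\ell_i=\lfloor\rho k_i\rfloor$ with $0<\rho\le1$. If $\rho\le\rho_m$, then $\Gamma_a\le k_a$ for all $a$. If $\rho>\rho_m$, then $\Gamma_1>k_1$ for suitable checkpoints and $d$.*
2. *Let $\ell_i=k_i-\Delta$ with an integer $\Delta\ge0$. Then $\Gamma_a\le k_a-\Delta+(d-1)/2$. Equality holds for $a=1$ if the checkpoints are consecutive, $m\ge d$ and $\ell_1\ge d$.*

*Proof.* For part 1, fix $a$, and for $a\le i\le m$ put

$$\omega_i=\Big(1-\frac{k_i-k_a}{\rho k_i}\Big)_+=\frac1\rho\Big(\frac{k_a}{k_i}-(1-\rho)\Big)_+ .$$

These weights are non-increasing, and $\omega_a=1$. Set $\omega_{m+1}=0$, and let $g$ be the last index with $\omega_g>0$. Since $d_i\le\ell_i\le\rho k_i$, summation by parts gives

$$\begin{aligned}\Gamma_a&\le\sum_{i\ge a}\ell_i(\omega_i-\omega_{i+1})\le\sum_{i\ge a}\rho k_i(\omega_i-\omega_{i+1})\\&=\rho k_a+\sum_{i=a+1}^g(k_i-k_{i-1})\Big(\frac{k_a}{k_i}-(1-\rho)\Big)\\&=k_a\Big[1+(g-a)-\sum_{i=a+1}^g\frac{k_{i-1}}{k_i}-(1-\rho)\frac{k_g}{k_a}\Big].\end{aligned}$$

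Consider the following $m$ non-negative numbers: the $g-a$ ratios $k_{i-1}/k_i$, the number $(1-\rho)k_g/k_a$, and $m-1-(g-a)$ ones. Their product is $1-\rho$. If $\rho\le\rho_m$, this product is at least $(1-1/m)^m$. By the arithmetic–geometric mean inequality, their sum is then at least $m-1$. Hence the bracket is at most $1$.

Now let $\rho>\rho_m$, so that $m\ge2$. Take $k_i=\sigma\,m^{i-1}(m-1)^{m-i}$ and $d=k_m$, and let the integer $\sigma$ tend to infinity. Then $d_i=\ell_i$ and $\ell_i/k_i\to\rho$. Dropping the positive parts in $\Gamma_1$ and repeating the last step above with $a=1$ and $g=m$, we find

$$\liminf_{\sigma\to\infty}\frac{\Gamma_1}{k_1}\ge1+\frac{m-1}{m}-(1-\rho)\Big(\frac m{m-1}\Big)^{m-1}>1 .$$

For part 2, we use $d_i\le d$ to get

$$\Gamma_a-\ell_a\le\sum_{i>a}(k_i-k_{i-1})\Big(1-\frac{k_i-k_a}d\Big)_+\le\sum_{h\ge1}\Big(1-\frac hd\Big)_+=\frac{d-1}2 .$$

Both inequalities are equalities in the stated case. ∎

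### 2.3 The Worst Case of the Lower Bound: General Norms

**Proposition 2.6.** *For each $i$, let $\mu^i$ be the spectrum of the information matrix of some design with prior $A$ and norm bounds $w_1,\dots,w_{k_i}$. Then the targets $v^i=\mu^i/H_{m,d}$ satisfy (1.1).*

*Proof.* Fix $T$, and let $J=\{j:L_j(T)>t_j\}$. We may assume $J\ne\emptyset$. In the $i$th design, keep only the vectors indexed by $T\cap[k_i]$, and let $u^i$ be the resulting spectrum. Then $u^i\ge t$ and $\sum_j(u^i_j-t_j)\le w(T)$. By (2.1),

$$H_{m,d}\,L_j(T)\le\max_iu^i_j\qquad\text{for } j\in J .$$

The restriction of $u^i$ to $J$ is non-negative and non-decreasing, and its sum is at most $W=w(T)+\sum_{j\in J}t_j$. Such vectors form a simplex. Its vertices are $0$ and, for $1\le q\le|J|$, the vector with $W/q$ in the last $q$ coordinates and zeros elsewhere.

The function $\sum_{j\in J}\max_iu^i_j$ is convex and non-decreasing. Its maximum over $m$ copies of the simplex is therefore attained at vertices with parameters $1\le q_1\le\dots\le q_m$, after relabeling. With $q_0=0$, its value there is

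$$W\sum_i\frac{q_i-q_{i-1}}{q_i}\le WH_{m,d}.$$

Thus $\sum_{j\in J}L_j(T)\le W$, that is, $D(T)\le w(T)$. ∎

**Proposition 2.7.** *The factor in Theorem 1.2 cannot be smaller than $H_{m,d}$.*

*Proof.* Let $q_1,\dots,q_m$ attain $H_{m,d}$. Take $A=0$, with $w_n=1$ for $n\le d$ and $w_n=d$ for $n>d$. Choose $m$ checkpoints that include all the numbers $2d-q_i$.

With $2d-q$ vectors one can attain $\lambda_1=d/q$. Indeed, by [8, Lemma 3.2], the first $d$ vectors can produce $d/q$ times a projection of rank $q$. The other $d-q$ vectors can be placed along an orthonormal basis of its kernel.

Suppose that a sequence achieves the factor $H$ for the E-criterion. By Lemma 2.1,

$$\lambda_{d-q_i+1}(S_d)\ge\lambda_1(S_{2d-q_i})\ge\frac d{Hq_i}.$$

So the $q_i$ largest eigenvalues of $S_d$ are at least $d/(Hq_i)$, and

$$d\ge\operatorname{Tr}S_d\ge\sum_i(q_i-q_{i-1})\frac d{Hq_i}=\frac{d\,H_{m,d}}H .$$

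Hence $H\ge H_{m,d}$. ∎

## 3 Construction of a Nested Design

The construction first chooses the spectra of the partial sums and then finds vectors that produce them. We begin with the second step, which combines known results. We then choose the spectra by an explicit rule for unit norms, and by a convexity argument for general norms.

### 3.1 From Eigenvalues to Design Vectors

The first part of the next lemma is Thompson's converse to Lemma 2.1 [13]. We include the argument to obtain the runtime.

**Lemma 3.1.** *Let $S$ be positive semidefinite with spectrum $z$, let $b\ge1$ be an integer, and let $z'$ be sorted with*

$$z_j\le z'_j\le z_{j+b}\qquad\text{for all } j\in[d]. \tag{3.1}$$

*Then there is a positive semidefinite $M$ with rank at most $b$, trace $\|z'-z\|_1$ and $\lambda(S+M)=z'$. If also $\|z'-z\|_1\le b$, then $M$ is a sum of $b$ matrices $xx^\top$ with $x\in B(0,1)$. The matrix and the vectors can be computed in runtime $O(d^3+bd)$.*

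*Proof.* Work in an eigenbasis of $S$, and split $[d]$ into residue classes modulo $b$. By (3.1), the entries of $z'$ interlace those of $z$ on each class.

By the rank-one inverse eigenvalue theorem ([6, §4.3], [2, Theorem 7]), there is a vector $y$ supported on the class such that adding $yy^\top$ replaces these entries of $z$ by those of $z'$. Explicitly, cancel the values common to the two lists, with multiplicity, and set $y_j=0$ at the cancelled positions. On the remaining entries take

$$y_j^2=\frac{\prod_h(z'_h-z_j)}{\prod_{h\ne j}(z_h-z_j)} .$$

Let $M$ be the sum of these at most $\min\{b,d\}$ rank-one matrices. It is found in runtime $O(d^3)$. Finally, [8, Corollary 3.3] writes any positive semidefinite matrix with rank and trace at most $b$ in the required form, in runtime $O(d^3+bd)$. ∎

### 3.2 Water Filling with Look-Ahead: Unit Norms

In [8], water is poured up to a constant level, subject to the caps (3.1). We replace the constant level by the profile $L(s)$ that will be needed at a later time $s$, and we take $s$ as late as the budget permits.

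By definition, the vectors $L(n)$ are sorted and satisfy

$$L_j(n)\le L_j(n+1)\le L_{j+1}(n). \tag{3.2}$$

Call a sorted vector $z$ *viable at time $n$* if

$$\sum_{j=1}^d\big(L_j(q)-z_j\big)_+\le q-n\qquad\text{for } q=n,\dots,K .$$

The vector $t$ is viable at time $0$ exactly when $D(q)\le q$ for all $q$. A vector that is viable at time $k_i$ satisfies $z\ge L(k_i)\ge v^i$.

Suppose that $z$ is viable at time $n$ and that the next batch has size $b\le K-n$. For $s=n+b,\dots,K$, define

$$Z_j(s)=\min\{\max\{z_j,L_j(s)\},\,z_{j+b}\}. \tag{3.3}$$

These vectors are sorted, are non-decreasing in $s$, and satisfy (3.1) in place of $z'$. Viability gives $\|Z(n+b)-z\|_1\le b$.

Let $s$ be the largest index with $\|Z(s)-z\|_1\le b$. If $s=K$, put $z'=Z(K)$. Otherwise, let $z'$ be the point on the segment from $Z(s)$ to $Z(s+1)$ with $\|z'-z\|_1=b$.

**Lemma 3.2.** *The vector $z'$ is sorted, satisfies (3.1) and $\|z'-z\|_1\le b$, and is viable at time $n+b$.*

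*Proof.* Only viability requires an argument. Let $n+b\le q\le K$.

**Case I: $q\le s$.** Here $z'_j\ge\min\{L_j(q),z_{j+b}\}$. So $(L_j(q)-z'_j)_+=0$ for $j>d-b$. For $j\le d-b$, repeated use of (3.2) gives

$$\big(L_j(q)-z'_j\big)_+\le\big(L_j(q)-z_{j+b}\big)_+\le\big(L_{j+b}(q-b)-z_{j+b}\big)_+ .$$

Since $z$ is viable at time $n$, the right-hand sides sum to at most $q-b-n$.

**Case II: $q>s$.** Here $\|z'-z\|_1=b$ and $z_j\le z'_j\le\max\{z_j,L_j(q)\}$. Therefore

$$\sum_j\big(L_j(q)-z'_j\big)_+\le\sum_j\big(\max\{z_j,L_j(q)\}-z'_j\big)=\sum_j\big(L_j(q)-z_j\big)_+-b\le q-n-b .$$

This proves viability in both cases. ∎

### 3.3 A Feasible Design Matching the Lower Bound: General Norms

*Proof of Theorem 1.3.* Necessity is Proposition 2.2, so assume (1.1). By Lemma 3.1 with $b=1$, it suffices to find sorted vectors $z^0=t,z^1,\dots,z^K$ with

$$z^{n-1}_j\le z^n_j\le z^{n-1}_{j+1},\qquad\sum_j\big(z^n_j-z^{n-1}_j\big)\le w_n,\qquad z^{k_i}\ge v^i. \tag{3.4}$$

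Let $R$ exceed all entries of $t,v^1,\dots,v^m$. For each level $\tau\in[0,R)$ we choose a set $C(\tau)\subseteq[K]$, to be thought of as the times at which an eigenvalue crosses $\tau$. The functions $N$ and $V_i$ are constant on each of finitely many half-open intervals that partition $[0,R)$. Since $D(\emptyset)\le0$, formula (2.2) gives $\delta_\tau(\emptyset)=0$ for all $\tau$.

**Step 1: supermodularity.** With $r_0=k_0=0$, we can write

$$\delta_\tau(T)=\max_{0\le i\le m}\big(r_i(\tau)-k_i+|T\cap[k_i]|\big).$$

For $i\le i'$ and any sets $T,T'$,

$$|T\cap[k_i]|+|T'\cap[k_{i'}]|\le|T\cap T'\cap[k_i]|+|(T\cup T')\cap[k_{i'}]| .$$

Apply this to maximizing indices for $T$ and $T'$, exchanging the two sets if necessary. We obtain

$$\delta_\tau(T)+\delta_\tau(T')\le\delta_\tau(T\cap T')+\delta_\tau(T\cup T').$$

Also, adding one element to $T$ increases $\delta_\tau(T)$ by $0$ or $1$.

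**Step 2: crossing times for one ordering.** Let $\pi$ be an ordering of $[K]$, with initial segments $T_h=\{\pi_1,\dots,\pi_h\}$. Define

$$C^\pi(\tau)=\{\pi_h:\ \delta_\tau(T_h)>\delta_\tau(T_{h-1})\}.$$

Then $|C^\pi(\tau)\cap T_h|=\delta_\tau(T_h)$ for every $h$. If $\pi_h\in[k_i]$, Step 1 gives

$$\delta_\tau(T_h)-\delta_\tau(T_{h-1})\ge\delta_\tau(T_h\cap[k_i])-\delta_\tau(T_{h-1}\cap[k_i]).$$

Summing over these $h$ yields

$$|C^\pi(\tau)\cap[k_i]|\ge\delta_\tau([k_i])\ge r_i(\tau). \tag{3.5}$$

Let $g^\pi_n$ be the length of $\{\tau\in[0,R):n\in C^\pi(\tau)\}$. By (2.2) and (1.1),

$$\sum_{n\in T_h}g^\pi_n=D(T_h)\le w(T_h)\qquad\text{for every } h. \tag{3.6}$$

**Step 3: mixing the orderings.** We claim that some convex combination of the vectors $g^\pi$ is at most $w$. Otherwise, separating $w$ from $\operatorname{conv}\{g^\pi\}+\mathbb R^K_+$ gives $y\ge0$ with $y^\top w<y^\top g^\pi$ for all $\pi$. Choose $\pi$ to list the coordinates of $y$ in non-increasing order. Then $y$ is a non-negative combination of the indicator vectors of the sets $T_h$. So (3.6) gives $y^\top g^\pi\le y^\top w$, a contradiction.

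Split each interval of the partition in the proportions of this convex combination, and put $C(\tau)=C^\pi(\tau)$ on the piece assigned to $\pi$. Then $|C(\tau)\cap[k_i]|\ge r_i(\tau)$ by (3.5). Moreover, the set $\{\tau:n\in C(\tau)\}$ has length at most $w_n$.

**Step 4: the spectra.** Put $N_n(\tau)=\big(N(\tau)-|C(\tau)\cap[n]|\big)_+$. Then $N_0=N$, and

$$N_{n-1}-1\le N_n\le N_{n-1},\qquad\int_0^R(N_{n-1}-N_n)\,d\tau\le w_n,\qquad N_{k_i}\le V_i . \tag{3.7}$$

For $j\in[d]$, let $z^n_j$ be the length of $\{\tau\in[0,R):N_n(\tau)<j\}$. Each $z^n$ is sorted, and $\sum_jz^n_j=\int_0^R(d-N_n)\,d\tau$. The sets $\{N<j\}$ and $\{V_i<j\}$ have lengths $t_j$ and $v^i_j$. Hence $z^0=t$, and the three relations in (3.7) imply the three relations in (3.4). ∎

*Proof of Theorem 1.2.* Fix $i$. By [11] or [5, Theorem 2], among the designs with squared norms $w_1,\dots,w_{k_i}$ there is one whose spectrum $\mu^i$ is majorized by the spectrum of every other. It minimizes every symmetric convex function over these designs. Lengthening a design vector cannot increase a criterion, so $f(\mu^i)=\operatorname{OPT}^w_f(k_i)$ for every criterion $f$.

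By Proposition 2.6 and Theorem 1.3, some feasible sequence satisfies $\lambda(S_{k_i})\ge\mu^i/H_{m,d}$ for all $i$. This gives the guarantee. The sequence is obtained by solving the linear system (3.4) and applying Lemma 3.1. Sharpness is Proposition 2.7. ∎

### 3.4 Computing a Nested Spectral Design

> **Algorithm 1: Nested Spectral Design**
>
> *Input:* the prior $A$, the checkpoints $k_i$, and the integers $\ell_i$.
>
> 1. Compute $t=\lambda(A)$ and the targets $v^i=\lambda^*(\ell_i)$.
> 2. Compute $L(0),\dots,L(K)$. Set $S=A$ and $z=t$.
> 3. For $i=1,\dots,m$, with $n=k_{i-1}$ and $b=k_i-k_{i-1}$:
>    - (a) compute $z'$ by the rule that follows (3.3);
>    - (b) compute $M$ and $x^{n+1},\dots,x^{n+b}$ by Lemma 3.1;
>    - (c) replace $S$ by $S+M$ and $z$ by $z'$.
> 4. Return $x^1,\dots,x^K$.

*Proof of Theorem 1.1.*

**Correctness.** A checkpoint with $\ell_i=0$ has target $t$ and does not affect $L$. We may therefore ignore it when bounding $D$. This is harmless because $\rho_m$ is decreasing in $m$.

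In parts 1 and 2, Proposition 2.4 and Lemma 2.5 give $D(k_a)\le k_a$ at the remaining checkpoints and at $0$. By Lemma 2.3, $t$ is viable at time $0$. By Lemmas 3.1 and 3.2 and induction, all vectors lie in $B(0,1)$, and $\lambda(S_{k_i})$ is viable at time $k_i$. Hence $\lambda(S_{k_i})\ge\lambda^*(\ell_i)$, and (2.4) gives (Nested-Design).

**Runtime.** Step 1 costs $O(d^3+md)$. Step 2 costs $O(Kd)$, using running maxima of the targets and the backward recursion

$$L_j(n)=\max\Big\{t_j,\ \max_{i:\,k_i\le n}v^i_j,\ L_{j-1}(n+1)\Big\}\qquad(n<K).$$

In each round of Step 3, bisection finds $s$ in runtime $O(d\log K)$, and Lemma 3.1 costs $O(d^3+bd)$. The batch sizes sum to $K$, which gives the stated bound.

**Infinite sequences.** Let every positive integer be a checkpoint, with either choice of targets from part 3. The vector $L(n)$ depends only on the checkpoints below $n+d$. Since $1-1/e\le\rho_m$ for all $m$, the finite case gives $D(n)\le n$ for every $n$. Moreover, $Z_d(s)\ge L_d(s)\to\infty$, so the largest index $s$ in the rule after (3.3) exists. Lemma 3.2 thus holds with $K=\infty$, and the algorithm produces the vectors one at a time.

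**Sharpness.** A factor above $1$ is impossible already for $d=1$. For $\rho_m<\rho\le1$, combine Lemma 2.5(1) with Proposition 2.4(2). Any $\rho>1-1/e$ exceeds $\rho_m$ for large $m$. Finally, an integer $\Delta<\lfloor d/2\rfloor$ satisfies $\Delta<(d-1)/2$. It is excluded by Lemma 2.5(2) and Proposition 2.4(2). ∎

A particular prior may allow more than the worst-case guarantee. The following consequence of Lemma 3.1 lets one compute the best guarantee for that prior. It also covers objectives that are not monotone, as in part 2 of [8, Theorem 1.2].

**Corollary 3.3.** *For vectors in $B(0,1)$, the attainable tuples $(\lambda(S_{k_1}),\dots,\lambda(S_{k_m}))$ form a polytope defined by $O(md)$ inequalities. Hence minimizing any convex function of this tuple is a convex program. For given $A$ and $\ell_1,\dots,\ell_m$, problem (Nested-Design) is a linear feasibility problem.*

*Proof.* By Lemmas 2.1 and 3.1, a tuple of sorted vectors is attainable exactly when each consecutive pair $z,z'$, starting from $t$, satisfies (3.1) and $\sum_j(z'_j-z_j)\le b$ for the corresponding batch size $b$.

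By the standard characterization of weak majorization [10], a sorted $z$ satisfies $f(z)\le f(\lambda^*(\ell))$ for every criterion exactly when $\sum_{j\le h}z_j\ge\sum_{j\le h}\lambda^*_j(\ell)$ for all $h\in[d]$. These constraints are linear. ∎

## 4 An Illustration

Let $d=3$ and $A=0$, with checkpoints $4,5,6$. Part 2 of Theorem 1.1 allows the loss of one observation. The targets for the smallest eigenvalue are therefore $1$, $4/3$ and $5/3$, and

$$L(4)=\big(1,\tfrac43,\tfrac53\big),\qquad L(5)=\big(\tfrac43,\tfrac53,\tfrac53\big),\qquad L(6)=\big(\tfrac53,\tfrac53,\tfrac53\big).$$

Since $D(4)=4$, the spectrum of $S_4$ must equal $L(4)$. Algorithm 1 selects exactly these three spectra. They are realized by the four unit vectors

$$\Big(\tfrac12,\ \pm\sqrt{\tfrac13},\ \pm\sqrt{\tfrac5{12}}\Big)^\top,$$

followed by $\sqrt{2/3}\,e_1$ and $\sqrt{1/3}\,e_2$. Scaling the last two vectors to unit length preserves the guarantee.

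The first four vectors leave the spectrum uneven, so that each later vector can raise the smallest eigenvalue. In comparison, the greedy sequence $e_1,e_2,e_3,e_1,e_2,\dots$ still has $\lambda_1(S_5)=1$, a loss of two observations.

## 5 Conclusion

A spectral design on the Euclidean ball can be chosen without knowing either the criterion or the sample size. With $m$ possible sample sizes, the worst-case loss is exactly a fraction $(1-1/m)^m$ of the observations, up to rounding. This fraction is zero in the setting of [8] and is always below $1/e$. Alternatively, the loss can be limited to $\lfloor d/2\rfloor$ observations. The underlying reason is that the trace bounds obtained from Weyl's inequalities are the only obstructions to reaching prescribed spectra along one sequence.

Theorem 1.2 is sharp over all norm bounds, but its extremal instances use unequal norms. The best factor in that theorem for equal norms is not determined here.

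## References

[1] E. Asadollahi and D. M. Ostrovskii. Universal designs: Optimal algorithms for online D-optimal design of experiments. arXiv:2612.44108.

[2] J. Cahill, M. Fickus, D. G. Mixon, M. J. Poteet, and N. Strawn. Constructing finite frames of a given spectrum and set of lengths. *Appl. Comput. Harmon. Anal.* 35 (2013). arXiv:1106.0921.

[3] B. Chen, A. van Vliet, and G. J. Woeginger. An optimal algorithm for preemptive on-line scheduling. *Oper. Res. Lett.* 18 (1995).

[4] J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, Gordon and Breach, 1970.

[5] M. Fickus, J. Marks, and M. J. Poteet. A generalized Schur–Horn theorem and optimal frame completions. *Appl. Comput. Harmon. Anal.* 40 (2016). arXiv:1408.2882.

[6] R. A. Horn and C. R. Johnson. *Matrix Analysis*, 2nd ed. Cambridge University Press, 2012.

[7] Y. Jiang, Z. Tan, and Y. He. Preemptive machine covering on parallel machines. *J. Comb. Optim.* 10 (2005).

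[8] A. J. Kleywegt, J. Milz, M. Singh, and W. Xie. Optimal spectral design with prior information. arXiv:2605.27837, 2026.

[9] E. Liu, E. K. P. Chong, and L. L. Scharf. Greedy adaptive compression in signal-plus-noise models. arXiv:1202.3913.

[10] A. W. Marshall and I. Olkin. *Inequalities: Theory of Majorization and Its Applications*. Academic Press, 1979.

[11] P. Massey, M. Ruiz, and D. Stojanoff. Optimal frame completions with prescribed norms for majorization. *J. Fourier Anal. Appl.* 20 (2014). arXiv:1302.3859.

[12] F. Pukelsheim. *Optimal Design of Experiments*. SIAM, 2006.

[13] R. C. Thompson. The behavior of eigenvalues and singular values under perturbations of restricted rank. *Linear Algebra Appl.* 13 (1976).
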